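# A Synchronization Lower Bound for Adaptive $s$-step CG with General Polynomial Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $s$-step conjugate gradient (CG) method replaces the global synchronizations of $s$ iterations by one, at the price of amplified rounding errors. Carson's adaptive method limits the damage by letting $s$ grow only as the residual decreases. This leaves open how many more synchronizations a better polynomial basis or a sharper rule could save.

We construct tridiagonal systems on which no basis or rule improves on a simple monomial schedule by more than a constant factor. Let $\varepsilon$ be the unit round-off, $\varepsilon^*$ the requested residual, $\kappa$ a large bound on the condition number, and $L=\log(1/\varepsilon)/\log(\varepsilon^*/\varepsilon)$. We assume that $\varepsilon^*/\varepsilon$ lies between a fixed power of $\kappa\log(1/\varepsilon)$ and a small power of $1/\varepsilon$. We admit every basis recurrence whose scaled coefficients are at most a small power of $1/\varepsilon$. On our systems $\Omega(\sqrt\kappa\log L)$ synchronizations are necessary, and $\Omega(\sqrt\kappa\,L)$ if $s$ is fixed. This holds for all rounding errors when Carson's criterion is enforced. Without any criterion, it holds with high probability when the errors in the solution update are independent and uniform. The monomial basis attains both bounds in floating point.

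For general sparse positive definite systems we prove a matching $O(\sqrt\kappa\log L)$ bound, to first order in $\varepsilon$ and neglecting convergence delay. The results are asymptotic. They concern the form of $s$-step CG that builds separate bases from the residual and the search direction, without restarts or residual replacement.

## 1. Introduction

Let $Ax=b$ be a sparse symmetric positive definite system of order $n$, with $\|b\|=1$. Every iteration of the CG method [11] computes inner products, and on a parallel machine these require global synchronization. The $s$-step variants group the iterations into blocks. A block starting at iteration $m$ generates a basis matrix $Y$ for
$$\mathcal K_{s+1}(A,p_m)+\mathcal K_s(A,r_m),$$
where $r_m$ is the residual and $p_m$ the search direction. It obtains all its inner products from $Y^TY$, so the number of synchronizations is the number of blocks.

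In finite precision a long block can ruin the attainable accuracy. Carson [2] bounded the growth of the gap between the true and updated residuals within a block, and derived the criterion
$$\kappa(\hat Y)\le\frac{\varepsilon^*}{c_k\,\varepsilon\,\|\hat r_m\|}.\tag{1.1}$$
Here hats denote computed quantities, $\kappa(\cdot)$ is the 2-norm condition number (infinite if the columns are dependent), and $c_k\ge1$ is a safety factor. The criterion permits longer blocks as the iteration converges.

The experiments in [2] use the monomial basis and show diminishing returns from large $s$. That paper suggests three ways forward: better polynomials, a tighter error bound, and minimizing the total number of synchronizations. We determine how much these can achieve together on a hard family of problems.

Put $\Gamma=\varepsilon^*/\varepsilon$ and $L=\log(1/\varepsilon)/\log\Gamma$. For a sufficiently large absolute constant $C_0$, assume that
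$$\kappa\ge C_0,\qquad \big(\kappa\log(1/\varepsilon)\big)^{C_0}\le\Gamma\le\varepsilon^{-1/C_0}.\tag{1.2}$$
We construct a system with $\kappa(A)\le\kappa$ on which the costs of reaching the residual $\varepsilon^*$ are as follows.

| Method | Synchronizations |
|---|---|
| classical CG | $\Theta(\sqrt\kappa\log(1/\varepsilon))$ |
| best fixed $s$, best admissible bases | $\Theta(\sqrt\kappa\,L)$ |
| best variable $s$, best admissible bases | $\Theta(\sqrt\kappa\log L)$ |

Section 2 defines the admissible bases and the rounding models, and Theorem 4.5 is the precise statement. If $\kappa$ is at most a power of $\log(1/\varepsilon)$ and $\Gamma$ is as small as (1.2) allows, the last entry is $\Theta(\sqrt\kappa\log\log(1/\varepsilon))$. Thus adaptivity reduces the factor $L$ to its logarithm, and no further asymptotic gain is possible, even with polynomials chosen in full knowledge of $A$ and $b$.

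The obstruction is that a block represents each iterate as a polynomial in $A$ applied to $r_m$, plus a polynomial in $A$ applied to $p_m$. These two terms do not depend on the basis. We make them grow exponentially with the block length, wherever the block starts, while their sum stays small. We must also show that rounding errors cannot divert the iteration onto an easier path. For this we make the matrix periodic, with a period of order $\log(1/\varepsilon)$.

Section 2 describes the method and section 3 reviews earlier work. Section 4 constructs and analyzes the hard systems. Section 5 gives the upper bound for general matrices, and section 6 discusses what remains open.

## 2. Background: variable $s$-step CG

### 2.1. The method

We study Algorithm 3 of [2], with indices starting at zero, $x_0=0$, and more general bases. A block of length $s$ that starts at $m$ performs steps $j=m,\dots,m+s-1$.

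The basis matrix is $Y=[P,R]$. The half $P$ has $s+1$ columns and begins with $p_m$. The half $R$ has $s$ columns and begins with $r_m$. Each further column is obtained by multiplying its predecessor by $A$, subtracting a combination of earlier columns of the same half, and scaling. Hence
$$Ay_i=\sum_lB_{li}y_l$$
for every column except the final one of each half. The matrix $B$ is block diagonal, with two upper Hessenberg blocks whose last columns are zero. Its entries may differ between halves and between blocks.

Let $G=Y^TY$ and $x'_m=0$, and let $p'_m,r'_m$ be the unit vectors that select $p_m,r_m$. Step $j$ computes
$$
\begin{gathered}
\alpha_j=\frac{r_j'^TGr_j'}{p_j'^TGBp_j'},\qquad q'_j=\alpha_jp'_j,\qquad x'_{j+1}=x'_j+q'_j,\\
r'_{j+1}=r'_j-Bq'_j,\qquad \beta_j=\frac{r_{j+1}'^TGr_{j+1}'}{r_j'^TGr_j'},\qquad p'_{j+1}=r'_{j+1}+\beta_jp'_j .
\end{gathered}\tag{2.1}
$$
The block ends by recovering $r_{m+s}=Yr'_{m+s}$, $p_{m+s}=Yp'_{m+s}$ and $x_{m+s}=x_m+Yx'_{m+s}$. A run *succeeds* if its final iterate satisfies $\|b-A\hat x\|\le\varepsilon^*$.

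### 2.2. Rounding errors

We use the standard model [12]: every operation is exact up to a factor $1+\delta$ with $|\delta|\le\varepsilon$, and there is no underflow or overflow. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Define the *weight* of a coordinate vector by
$$w(z)=\sum_i|z_i|\,\|\hat y_i\|.$$
For every nonsingular diagonal matrix $\Delta$,
$$\|\hat Yz\|\le w(z)\le\sqrt{2s+1}\;\kappa(\hat Y\Delta)\,\|\hat Yz\|.\tag{2.2}$$

We call a block *admissible* if $s\le n$ and, for some $\tau\le\varepsilon^{-1/C_0}$,
$$\sum_l|B_{li}|\,\|\hat y_l\|\le\tau\|A\|\,\|\hat y_i\|\quad\text{for all }i.$$
This is a scale-invariant and generous version of the expectation in [2] that $\|B\|/\|A\|$ is moderate. It permits arbitrarily ill-conditioned bases. For instance, monomial bases and Newton bases with shifts in $[0,\|A\|]$ have $\tau\le3$.

Let $N_A$ be the largest number of nonzeros in a row of $A$, and put $\varepsilon_1=C(s+N_A)^2(1+\tau)\varepsilon$. The usual error bounds for sums and inner products give
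$$
\begin{aligned}
\|A\hat Yz-\hat YBz\|&\le\varepsilon_1\|A\|\,w(z), & w(\mathrm{fl}(Bz)-Bz)&\le\varepsilon_1\|A\|\,w(z),\\
\|\mathrm{fl}(\hat Yz)-\hat Yz\|&\le\varepsilon_1w(z), & |\mathrm{fl}(z^T\hat G\tilde z)-(\hat Yz)^T\hat Y\tilde z|&\le Cn\varepsilon\,w(z)w(\tilde z).
\end{aligned}\tag{2.3}
$$
The first bound requires $z$ to vanish at the two final columns, as $\hat p'_j$ and $\hat q'_j$ do at every step.

Suppose that a run has $M$ steps, that $M\varepsilon_1\le1$, and that all $\hat r'_j$ and $\hat q'_j$ have weight at most $W$. Then $w(\hat x'_j)$ and $\|\hat x_j\|$ are at most $CMW$. By (2.3), each step and each recovery changes the residual gap by at most $CM\varepsilon_1(1+\|A\|)W$. Summing, as in [2, 4], gives
$$\|b-A\hat x_M-\hat r_M\|\le CM^2\varepsilon_1(1+\|A\|)\,W.\tag{2.4}$$

One of our statements uses the following *random model*. The relative errors of the operations that produce $\hat x'$ and $\hat x$ are independent, and those of the additions $x'_j+q'_j$ are uniform on $[-\varepsilon,\varepsilon]$. All other errors, and the choices of bases, block lengths and stopping time, are arbitrary but do not depend on these random errors. This reflects the fact that $\hat x$ is never read by the other recurrences or by (1.1).

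## 3. Related work

### 3.1. Accuracy of $s$-step methods

Carson and Demmel [4] bounded the residual gap of $s$-step CG. Carson [2] turned such a bound into the rule (1.1), in analogy with relaxation in inexact Krylov methods [16]. She later added dynamically updated Newton and Chebyshev bases and an automatic choice of $c_k$ [3]. Carson, Gergelits and Yamazaki [5] form and apply $G$ in higher precision. These works give sufficient conditions for good behavior. Our lower bounds allow dynamically updated bases, and also a more accurate $G$, since its errors may be arbitrarily small in our model.

### 3.2. Conditioning of Krylov bases

Beckermann [1] proved that monomial Krylov bases of Hermitian matrices are exponentially ill-conditioned. Chebyshev bases generated from one vector can be well conditioned under spectral assumptions [14]. D'Ambra et al. [10] recently analyzed their Gram matrices for another form of $s$-step CG. The closest negative result is an example of Carson and Ma [6], which shows limitations of the usual remedies for instability in $s$-step GMRES. We know of no published lower bound on the number of blocks of $s$-step CG that covers general polynomial bases and a whole finite precision run.

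### 3.3. Tridiagonal test problems

Prescribing CG coefficients through a factored tridiagonal matrix is classical, as is using the support of the iterates to prove lower bounds [13]. Šimonová and Tichý [15] showed that Lanczos computes exactly on a Jacobi matrix started from the first unit vector. They also observed that the CG recurrences can lose orthogonality quickly on such data, so stability needs proof here. Chen and Trogdon [7] proved forward stability of Lanczos for regular spectral distributions on a single interval. Like them, we propagate errors through a polynomial recurrence.

We also borrow three standard tools from the theory of discrete Schrödinger operators: invariant cones for transfer matrices, Floquet theory [17], and the exponential weights of Combes and Thomas [9]. The forms that we need are proved below.

## 4. Systems that are hard for every admissible basis

Throughout this section (1.2) holds and all blocks are admissible. Let $H=\varepsilon^{-c_0}$, and write $O^*(t)$ for a quantity of norm at most $H^Ct$.

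The constants in sections 4.1–4.4 do not depend on $c_0$. We may therefore fix $c_0\le1/100$ so small that every $O^*(\varepsilon)$ term below is at most $\varepsilon^{2/3}$. We choose $C_0$ last. It is so large that the fixed powers of $n$ and $\kappa$ that occur are at most $\Gamma$, and the fixed powers of $\Gamma$ and $\tau$ are at most $H$.

### 4.1. The construction

Let $1-\rho$ be the smallest power of two with $(1-\rho)^2\ge2048/\kappa$. Put
$$\theta=-\log\rho=\Theta(\kappa^{-1/2}),\qquad n=\lceil2\theta^{-1}\log(1/\varepsilon)\rceil.$$
Let $J$ be the smallest positive integer power of two for which $D=12+\log_2J$ and $\ell=2JD$ satisfy $\ell\ge20\log_2H$. Then $\ell\le50\log_2H\le n/2$ and $2^D\le Cn$.

For $j\ge0$ define
$$
d_j=\begin{cases}256\,\big(1+\operatorname{dist}(t,2J\mathbb Z)/J\big),&j+1=tD\text{ for an integer }t,\\ 1,&\text{otherwise.}\end{cases}
$$
We call indices of the first kind *markers*. The sequence has three properties:

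- It has period $\ell$, and $d_{k\ell-2-j}=d_j$ for $0\le j\le k\ell-2$.
- Each value occurs at most twice among $2J$ consecutive markers.
- Reciprocals of distinct marker values differ by at least $h=1/(1024J)=4\cdot2^{-D}$.

Let $e_0,\dots,e_{n-1}$ be the unit vectors and put $e_n=0$. Our system is
$$A=\sum_{j=0}^{n-1}d_j\,a_ja_j^T,\qquad a_j=e_j-\rho e_{j+1},\qquad b=e_0.\tag{4.1}$$
The matrix is tridiagonal and its eigenvalues lie in $[(1-\rho)^2,2048]$, so $\kappa(A)\le\kappa$. Its entries have $O(\log\kappa+\log J)$ bits and are therefore binary floating point numbers.

Let $\pi_j=\sum_{i\le j}\rho^{j-i}e_i$, so that $\|\pi_j\|\le\sqrt n$. The product $a_i^T\pi_j$ is $1$ for $i=j$ and $0$ otherwise. Hence $A\pi_j=d_ja_j$, and by induction exact CG produces, for $j<n-1$,
$$r_j=\rho^je_j,\qquad p_j=\rho^j\pi_j,\qquad\alpha_j=1/d_j,\qquad\beta_j=\rho^2.$$
In the scaled variables $(u_j,v_j)=\rho^{-j}(r_j,p_j)$, step $j$ is multiplication by $F_j(A)$, where
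$$F_j(\lambda)=\frac1\rho\begin{pmatrix}1&-\lambda/d_j\\1&\rho^2-\lambda/d_j\end{pmatrix},\qquad\det F_j(\lambda)=1.$$
Write $\Phi_{j,i}=F_{j-1}\cdots F_i$. With the substitution $u_j=v_j-\rho v_{j-1}$, the scalar recursion defined by $F_j(\lambda)$ is equivalent to
$$v_{j+1}+v_{j-1}=\frac{1+\rho^2-\lambda/d_j}{\rho}\,v_j.\tag{4.2}$$

### 4.2. Growth within a period

Let $1\le s\le\ell$ and $m+\ell<n$. In a block that starts at $m$, the two halves of the basis carry the scaled pairs
$$U_j=(u_j^R,v_j^R)=\Phi_{j,m}(A)(e_m,0),\qquad V_j=\Phi_{j,m}(A)(0,\pi_m).$$
Their sum is $(e_j,\pi_j)$. We show that $v_j^R$ is nevertheless large for some $j\in[m,m+s]$. All maxima in this subsection are over that range.

*The transfer matrices grow for every $\lambda\in[8,2048]$.* Define $\mu\in(5,4096)$ by $\mu+1/\mu=(\lambda-1-\rho^2)/\rho$. Introduce coordinates $(\phi_j,\psi_j)$ by
$$(-1)^jv_j=\phi_j+\psi_j,\qquad(-1)^{j-1}v_{j-1}=\phi_j/\mu+\mu\psi_j.$$
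The change from $(u_j,v_j)$ to these coordinates has bounded condition number. It turns (4.2) into
$$\phi_{j+1}=\mu\big(\phi_j+g_j(\phi_j+\psi_j)\big),\qquad\psi_{j+1}=\mu^{-1}\big(\psi_j-g_j(\phi_j+\psi_j)\big),$$
where $g_j=-\nu(1-1/d_j)$ and
$$\nu=\frac{\lambda}{\rho(\mu-1/\mu)}=\frac{\lambda}{\sqrt{(\lambda-(1+\rho)^2)(\lambda-(1-\rho)^2)}}\in[1,2].$$
Thus $|g_j|\le2$, and $g_j=0$ except at markers.

Call a marker step together with the next $D-1$ steps a *cell*. A cell acts by
$$\phi_+=\mu^D\big((1+g)\phi+g\psi\big),\qquad\psi_+=\mu^{-D}\big(-g\phi+(1-g)\psi\big).$$
Call the cell *resonant* if $|1+g|<h/2$. Distinct marker values give values of $g$ at least $h$ apart, so at most one marker value is resonant. If the cell is not resonant and $|\psi|\le h|\phi|/8$, then
$$|\phi_+|\ge\mu^D\frac h4|\phi|\ge2^D|\phi|,\qquad|\psi_+|\le3\mu^{-D}|\phi|\le\frac h8|\phi_+|.$$
So $t$ consecutive nonresonant cells magnify the vector $(\phi,\psi)=(1,0)$ by at least $2^{tD}$.

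The steps $m,\dots,m+s-1$ contain between $s/D-2$ and $2J$ complete cells. At most two are resonant, so at least $(s/D-4)/3$ consecutive cells are not. Hence $\|\Phi_{j,i}(\lambda)\|\ge c\,2^{(s-4D)/3}$ for some $m\le i\le j\le m+s$. Now $\Phi_{j,i}=\Phi_{j,m}\Phi_{i,m}^{-1}$, and a $2\times2$ matrix of determinant one has the same norm as its inverse. Therefore
$$\max_j\|\Phi_{j,m}(\lambda)\|\ge c\,2^{s/6-D}.\tag{4.3}$$

*Both starting vectors have mass at these eigenvalues.* Let $\bar u_i$ and $\bar v_i$ be the components of $e_m$ and $\pi_m$ in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$. Let $|A|$ be the entrywise absolute value. Since $(A^k)_{ij}=(-1)^{i+j}(|A|^k)_{ij}$,
$$\sum_i\lambda_i^{4D+1}\bar u_i\bar v_i=d_m\,e_m^TA^{4D}(e_m-\rho e_{m+1})\ge d_m(|A|^{4D})_{mm}\ge d_m128^{2D}.$$
The last inequality keeps one walk of length $4D$: go from $m$ to the first marker at or after $m$, wait there, and return. This walk uses at most $2D$ off-diagonal entries, each at least $1/2$, and at least $2D$ diagonal entries, each at least $256$.

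The terms with $\lambda_i<8$ contribute at most $8^{4D}\|A\pi_m\|\le2d_m64^{2D}$. It follows that
$$\sum_{\lambda_i\ge8}|\bar u_i\bar v_i|\ge2048^{-4D-1}\ge n^{-C}.\tag{4.4}$$

*Combining the estimates.* The norm of a matrix is at most the sum of its column norms. The Cauchy–Schwarz inequality therefore gives
$$\sum_i|\bar u_i\bar v_i|\,\|\Phi_{j,m}(\lambda_i)\|\le\|\pi_m\|\,\|U_j\|+\|V_j\|\le4\sqrt n\,\max_j\|U_j\|,$$
where we used $U_j+V_j=(e_j,\pi_j)$ and $\|U_m\|=1$. Summing over $j$ and applying (4.3) and (4.4) yields $\max_j\|U_j\|\ge2^{s/6}n^{-C}$.

Finally, $u_j^R=v_j^R-\rho v_{j-1}^R$ for $j>m$, and $v_{m+1}^R=e_m/\rho$. Thus $\max_j\|U_j\|\le3\max_j\|v_j^R\|$, and we have proved the following.

**Lemma 4.1.** *If $1\le s\le\ell$ and $m+\ell<n$, then*
$$\max_{m\le j\le m+s}\|v_j^R\|\ge\max\{1,\,2^{s/6}n^{-C}\}.$$

### 4.3. Boundedness over many periods

To control rounding errors, we need the exponential growth to stop after a period. Let $i\le j<n$, and let $u,v$ be supported on $\{0,\dots,i\}$.

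Forming $\Phi_{j,i}(A)(u,v)$ applies $A$ only to vectors supported on $\{0,\dots,n-2\}$. We may therefore pad with zeros and replace $A$ by
$$A'=\sum_{t=0}^{n'-2}d_t\,a_ta_t^T,$$
of any order $n'=k\ell>n$, where now $a_t=e_t-\rho e_{t+1}\in\mathbb R^{n'}$.

Suppose that $A'\xi=\lambda\xi$ with $\lambda\ne0$ and $\xi\neq0$. Put $v_t=d_ta_t^T\xi$ for $0\le t\le n'-2$, and $v_{-1}=v_{n'-1}=0$. Multiplying $\lambda\xi=\sum_lv_la_l$ by $a_t^T$ shows that this nonzero sequence solves (4.2) for $0\le t\le n'-2$.

By the symmetry of $(d_t)$, the reversed sequence solves the same boundary value problem. A solution is determined by $v_0$, so $v_{n'-2}=\pm v_0$. One further step of (4.2) gives $v_{n'}=\mp v_0$. For $\Psi=\Phi_{\ell,0}(\lambda)$, this says that $\Psi^k(1,1)=\mp(1,1)$.

Since $\det\Psi=1$, both eigenvalues of $\Psi$ have modulus one. Write them as $e^{\pm\mathrm i\omega}$. The Cayley–Hamilton theorem gives
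$$\Psi^t=\frac{\sin t\omega}{\sin\omega}\Psi-\frac{\sin(t-1)\omega}{\sin\omega}I,$$
with the quotients read as limits if $\sin\omega=0$. Hence $\|\Psi^t\|\le t(\|\Psi\|+1)$ for $t\ge1$. The product $\Phi_{j,i}(\lambda)$ consists of a power of $\Psi$ and at most $2\ell$ further factors, and $0<\lambda\le2048$. Its norm is thus at most $nC^\ell\le H^C$, uniformly in $k$.

The kernel of $A'$ is spanned by $(\rho^{-t})_{t<n'}$. The projections of $u$ and $v$ onto it tend to zero as $k\to\infty$, while $\Phi_{j,i}(0)$ does not depend on $k$. Passing to the limit gives the next lemma.

**Lemma 4.2.** *If $i\le j<n$ and $u,v$ are supported on $\{0,\dots,i\}$, then $\|\Phi_{j,i}(A)(u,v)\|\le H^C\|(u,v)\|$.*

### 4.4. The computed iteration

Within a block let $\hat r_j=\hat Y\hat r'_j$ and $\hat p_j=\hat Y\hat p'_j$. At the end of a block these symbols denote the recovered vectors. Put $(\hat u_j,\hat v_j)=\rho^{-j}(\hat r_j,\hat p_j)$.

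In a block starting at $m$, the coordinates at iteration $j$ involve only columns of degree at most $j-m$. Rounding preserves structural zeros. So, whatever the errors, $\hat u_j$ and $\hat v_j$ are supported on $\{0,\dots,j\}$, and $\hat x_j$ is supported on $\{0,\dots,j-1\}$.

Call step $j$ of a block starting at $m$ *tame* if
$$\rho^m\le H\rho^j\quad\text{and}\quad w(\hat q'_j)\le H\rho^m.$$
We show that tame steps follow exact CG. The reason is that errors in the vectors enter $\hat\alpha_j$ and $\hat\beta_j$ only to second order.

Let $j<n$ and suppose that the steps before $j$ are tame. Assume inductively that
$$\|\hat u_i-e_i\|,\ \|\hat v_i-\pi_i\|\le\varepsilon^{2/3}\quad(i\le j),\qquad0\le\hat\beta_i\le1\quad(i<j).\tag{4.5}$$
This holds for $j=0$. All the estimates below rest only on (4.5) and tameness, so their constants do not grow with $j$.

*Local errors.* The initial weights of a block are at most $2\sqrt n\rho^m$. By (2.1) and (2.3),
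$$
\begin{aligned}
w(\hat r'_{i+1})&\le(1+\varepsilon)\big(w(\hat r'_i)+(\tau+1)\|A\|\,w(\hat q'_i)\big),\\
w(\hat p'_{i+1})&\le(1+\varepsilon)^2\big(w(\hat r'_{i+1})+|\hat\beta_i|\,w(\hat p'_i)\big).
\end{aligned}\tag{4.6}
$$
Hence $\hat r'_i$ and $\hat p'_i$ have weight $O^*(\rho^i)$ for $i\le j$. For $j\ge1$ it follows from (2.3) that
$$\hat v_j=\hat u_j+(\hat\beta_{j-1}/\rho)\hat v_{j-1}+O^*(\varepsilon).\tag{4.7}$$
Here and below, recovery errors are absorbed in the $O^*(\varepsilon)$ term.

*The coefficient $\hat\alpha_j$.* Let $\sigma_j=e_j^T\hat u_j\in[1/2,2]$. By (4.5), $\|\hat u_j\|^2=\sigma_j^2+O^*(\varepsilon)$. Since $e_j^T\hat v_{j-1}=0$, equation (4.7) gives $e_j^T\hat v_j=\sigma_j+O^*(\varepsilon)$, which also holds for $j=0$. Moreover $|a_i^T\hat v_j|\le2\varepsilon^{2/3}$ for $i<j$, and $a_i^T\hat v_j=0$ for $i>j$. Therefore
$$\hat v_j^TA\hat v_j=\sum_id_i(a_i^T\hat v_j)^2=d_j\sigma_j^2+O^*(\varepsilon).$$
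If step $j$ is performed, (2.3) now gives $\hat\alpha_j=1/d_j+O^*(\varepsilon)$.

*The coefficient $\hat\beta_j$.* Suppose that step $j$ is also tame and $j+1<n$. Then $w(\hat r'_{j+1})=O^*(\rho^j)$ and
$$\hat u_{j+1}=(\hat u_j-A\hat v_j/d_j)/\rho+O^*(\varepsilon).$$
Thus $\hat u_{j+1}=e_{j+1}+O^*(\varepsilon^{2/3})$. Entry $j+1$ of the same equation reads $\sigma_{j+1}=e_j^T\hat v_j+O^*(\varepsilon)=\sigma_j+O^*(\varepsilon)$. So $\|\hat u_{j+1}\|^2=\sigma_j^2+O^*(\varepsilon)$, and $\hat\beta_j=\rho^2+O^*(\varepsilon)\in[0,1]$.

*Closing the induction.* Equation (4.7) now holds at $j+1$. Altogether,
$$(\hat u_{j+1},\hat v_{j+1})=F_j(A)(\hat u_j,\hat v_j)+f_j,\qquad f_j=O^*(\varepsilon),\tag{4.8}$$
and both parts of $f_j$ are supported on $\{0,\dots,j+1\}$. The deviation from $(e_{j+1},\pi_{j+1})$ is $\sum_{i\le j}\Phi_{j+1,i+1}(A)f_i$. By Lemma 4.2 this is $O^*(\varepsilon)$, which restores (4.5).

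**Lemma 4.3.** *If $j<n$ and all steps before $j$ are tame, then*
$$(\hat u_j,\hat v_j)=(e_j,\pi_j)+O^*(\varepsilon),\qquad\hat\beta_i=\rho^2+O^*(\varepsilon)\quad(i<j).$$
*If step $j$ is performed, then also $\hat\alpha_j=1/d_j+O^*(\varepsilon)$.*

We can now transfer Lemma 4.1 to the computed run. Let steps $m,\dots,m+s$ lie in a block starting at $m$, where $1\le s\le\ell$ and $m+\ell<n$. Suppose that all steps before $m+s$ are tame. Define $(\hat u^R_j,\hat v^R_j)$ as above, but using only the coordinates of the half $R$.

Since $B$ is block diagonal, these vectors obey the same recurrences, with the same coefficients $\hat\alpha_j,\hat\beta_j$ and local errors $O^*(\varepsilon)$. Their norms are $O^*(1)$ by the weight bounds. Hence they satisfy an equation of the form (4.8), starting from $(\hat u_m,0)=(e_m,0)+O^*(\varepsilon)$. Lemma 4.2 gives $\hat v_j^R=v_j^R+O^*(\varepsilon)$.

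Finally, $w(\hat q'_j)\ge(1-\varepsilon)\hat\alpha_j\rho^j\|\hat v_j^R\|$, and $\rho\ge2^{-1/24}$ because $\kappa$ is large. Lemma 4.1 therefore yields the following.

**Lemma 4.4.** *Let steps $m,\dots,m+s$ lie in a block starting at $m$, with $1\le s\le\ell$ and $m+\ell<n$. If all steps before $m+s$ are tame, then*
$$\max_{m\le j\le m+s}w(\hat q'_j)\ge2^{s/8}\,n^{-C}\rho^m.$$

### 4.5. Counting synchronizations

Let $N=\lfloor(\log H)/(2\theta)\rfloor$. Then $\rho^{-N}\le\sqrt H$ and $N+\ell<n$.

A run of $M<N$ steps cannot succeed. Indeed, the support of $\hat x_M$ gives $\pi_M^T(b-A\hat x_M)=\rho^M$, so the true residual is at least $(nH)^{-1/2}>\varepsilon^*$. We may thus restrict the lower bounds to runs of at least $N$ steps.

*Small weights force many blocks.* Suppose that
$$w(\hat q'_j)\le\Gamma^3\quad\text{for all }j<N.\tag{4.9}$$
Then the first $N$ steps are tame. Let a block starting at $m$ contain $s+1\ge2$ of them. By Lemma 4.4,
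$$2^{\min(s,\ell)/8}\le n^C\Gamma^3e^{\theta m}\le H^2<2^{\ell/8}.$$
So $s<\ell$, and the block contains at most $Ct_m$ of the first $N$ steps, where
$$t_m=\log\Gamma+\theta m=\log\frac{\varepsilon^*}{\varepsilon\|r_m\|}.$$
Up to iteration $N$, each block therefore multiplies $t_m$ by at most $1+C\theta$. Since $t_N/t_0\ge c_0L/3\ge\sqrt L$, the number $K$ of blocks satisfies
$$K\ge c\sqrt\kappa\,\log L.\tag{4.10}$$
If the block length is fixed, the first block shows that it is at most $C\log\Gamma$. In that case
$$K\ge N/(C\log\Gamma)\ge c\sqrt\kappa\,L.\tag{4.11}$$

*The criterion implies small weights.* Suppose that every block of length greater than one satisfies
$$\kappa(\hat Y\Delta)\le\Gamma/\|\hat r_m\|\quad\text{for some nonsingular diagonal }\Delta.\tag{4.12}$$
This is weaker than (1.1). We verify (4.9) by induction on $j$. If it holds before step $j$, Lemma 4.3 gives $0<\hat\alpha_j\le2$, $\|\hat p_j\|\le2\sqrt n\rho^j$ and $\|\hat r_m\|\ge\rho^m/2$. Then (2.2) gives $w(\hat q'_j)\le Cn\Gamma\le\Gamma^3$. In a block of length one the same bound holds because $w(\hat p'_m)=\|\hat p_m\|$.

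*Large weights destroy the accuracy.* Now adopt the random model, and condition on everything except the errors that produce $\hat x'$ and $\hat x$. Suppose that the run has fewer blocks than (4.10) requires, or than (4.11) requires if the length is fixed. Then (4.9) fails. Taking $c$ small, we also have $K\le n$.

Some step $j$ and column $i$ therefore satisfy $|(\hat q'_j)_i|\,\|\hat y_i\|\ge\Gamma^3/(3n)$. Consider the exact partial sums of the numbers $(\hat q'_t)_i$ in that block, and let $X$ be one of largest modulus. Then $|X|\,\|\hat y_i\|\ge\Gamma^3/(6n)$.

Let $S$ be the corresponding computed sum just before it is rounded, and let $\delta$ be its relative rounding error. The earlier errors give $|S-X|\le2n\varepsilon|X|$, so $|S|\ge|X|/2$.

Fix all errors except $\delta$. The final iterate is an affine function of $\delta$. Its slope is the vector $S\hat y_i$, with each entry multiplied by at most $Cn^2$ rounding factors. The slope thus has norm at least $\Gamma^3/(24n)$. Since $\lambda_{\min}(A)\ge1/\kappa$, success confines $\delta$ to an interval of length at most $48n\kappa\varepsilon^*/\Gamma^3$. This event has probability at most
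$$24n\kappa/\Gamma^2\le1/\Gamma.$$

*The monomial basis attains the bounds.* Use monomials, for which $\tau\le2$, and give the block starting at $m$ the length
$$s=\lfloor c_1\min(t_m,\log H)\rfloor.\tag{4.13}$$
Stop at the first $M$ with $\rho^M\le\varepsilon^*/4$, shortening the last block if necessary. Note that $M<n$.

As long as $|\hat\alpha_j|\le2$ and $|\hat\beta_j|\le1$, (4.6) shows that each step multiplies the larger of $w(\hat r'_j)$ and $w(\hat p'_j)$ by at most an absolute constant. For a small absolute $c_1$, the weights of $\hat r'_j,\hat p'_j,\hat q'_j$ in the block are then at most
$$6\sqrt n\,\rho^m\min(\Gamma\rho^{-m},H)^{1/2}.$$
Also $\rho^{-s}\le H$. By induction with Lemma 4.3, every step is tame and the bounds on the coefficients persist.

We may thus take $W=6\sqrt{n\Gamma}$ in (2.4), which bounds the gap by $n^C\sqrt\Gamma\,\varepsilon\le\varepsilon^*/2$. Since $\|\hat r_M\|\le2\rho^M\le\varepsilon^*/2$, the run succeeds.

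While $t_m\le\log H$, each block multiplies $t_m$ by at least $1+c_1\theta/2$. This phase has $O(\sqrt\kappa\log L)$ blocks, and the remainder has $O(n/\log H)=O(\sqrt\kappa)$. The same accuracy proof applies to the fixed length $\lfloor c_1\log\Gamma\rfloor$, which gives $O(\sqrt\kappa\,L)$ blocks. This completes the proof of our main result.

**Theorem 4.5.** *There are absolute constants $C_0,C,c>0$ with the following property. Assume (1.2), and apply the method of section 2.1, with admissible blocks, to the system (4.1). Let $K_*=\sqrt\kappa\log L$ if the block length may vary, and $K_*=\sqrt\kappa\,L$ if it is fixed, apart from a shorter last block.*

1. *Whatever the bases and rounding errors, a successful run whose blocks of length greater than one satisfy (1.1), or merely (4.12), has at least $cK_*$ blocks.*
2. *In the random model, whatever the bases, a run with fewer than $cK_*$ blocks succeeds with probability at most $\varepsilon/\varepsilon^*$.*
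3. *With the monomial basis and the lengths (4.13), or the fixed length $\lfloor c_1\log\Gamma\rfloor$ respectively, the method succeeds within $CK_*$ blocks for all rounding errors.*

By part 2, a run with fewer than $cK_*$ blocks fails for some errors that the standard model allows. No sharpening of the error analysis behind (1.1) can therefore certify such a run.

## 5. General matrices

We next ask whether other systems force more blocks. As in [2], this section works to first order in $\varepsilon$ and does not account for convergence delay. Precisely, we count blocks along the exact CG iteration and evaluate (2.4) with the exact coordinates.

Let $\|A\|=1$ and $\kappa(A)\le\kappa$. The idea is that a step which enlarges the monomial coordinates greatly must also contribute more to convergence.

Suppose that $m\ge1$ and $r_m\ne0$. The Lanczos matrix $T$ of order $m$ has diagonal entries $1/\alpha_j+\beta_{j-1}/\alpha_{j-1}$, with the second term absent for $j=0$, and off-diagonal entries $\gamma_j=\sqrt{\beta_j}/\alpha_j$; see, e.g., [3]. Also $\|r_m\|=\gamma_{m-1}|(T^{-1})_{m-1,0}|$. All Lanczos matrices have spectrum in $[1/\kappa,1]$, and the numbers $1/\alpha_j$ are their pivots. Hence
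$$1\le\alpha_j\le\kappa,\qquad\beta_j\le\alpha_j,\qquad\gamma_j\le1.$$
Put
$$S_m=\sum_{j<m}\log(e\alpha_j),\qquad\eta=\frac1{3\sqrt\kappa},\qquad z_j=\log(e/\gamma_j),$$
and let $E$ be diagonal with $E_{jj}=\exp(\eta\sum_{i<j}z_i)$.

The symmetric part of $ETE^{-1}-T$ is tridiagonal with zero diagonal. Its off-diagonal entries are
$$\gamma_j(\cosh\eta z_j-1)\le\gamma_j\eta^2(\cosh z_j-1)\le e\eta^2/2.$$
Its norm is thus at most $1/(2\kappa)$, and so $\|ET^{-1}E^{-1}\|\le2\kappa$. Using $\gamma_{m-1}\le e^{1-\eta z_{m-1}}$ and $\sum_{j<m}z_j=S_m-\log\|r_m\|$, we obtain
$$\|r_m\|\le2e\kappa\,e^{-\eta S_m}\|r_m\|^\eta\le11\kappa\,e^{-\eta S_m}.\tag{5.1}$$
The last step uses $\|r_m\|\le\sqrt\kappa$, which follows from the monotonicity of the $A$-norm of the error. The final bound in (5.1) also holds if $m=0$ or $r_m=0$.

For the monomial basis, $w(Bz)\le w(z)$. By (2.1), step $j$ multiplies the larger of $w(r'_j)$ and $w(p'_j)$ by at most $1+\alpha_j+\beta_j\le(e\alpha_j)^2$. The initial weights are at most $\sqrt\kappa\|r_m\|$, because $p_m^TAp_m=\|r_m\|^2/\alpha_m\le\|r_m\|^2$.

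Now put $t_m=\log\Gamma+\eta S_m$. End the block that starts at $m$ at the first $m'$ with
$$S_{m'}-S_m\ge t_m/4,\tag{5.2}$$
and stop as soon as the residual is at most $\varepsilon^*/2$. The overshoot in (5.2) is at most $\log(e\kappa)$. By (5.1), the weights of $r'_j,p'_j,q'_j$ are at most
$$\sqrt\kappa\,\|r_m\|\,(e\kappa)^2e^{t_m/2}\le C\kappa^{7/2}\sqrt\Gamma.$$

Each complete block multiplies $t_m$ by at least $1+\eta/4$. By (5.1), the run has stopped once $t_m\ge\log(22\kappa/\varepsilon)$. There are therefore $O(\sqrt\kappa\log L)$ blocks and, since $S_m\ge m$, only $O(\sqrt\kappa\log(1/\varepsilon))$ steps. Substituting into (2.4) gives the following.

**Proposition 5.1.** *Assume (1.2) and $\Gamma\ge N_A^{C_0}$. For every symmetric positive definite system with $\|A\|=\|b\|=1$ and $\kappa(A)\le\kappa$, the monomial basis with the rule (5.2) reaches $\|r_M\|\le\varepsilon^*/2$ within $O(\sqrt\kappa\log L)$ blocks in exact arithmetic. The first-order bound on the residual gap is at most $\varepsilon^*/2$.*

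## 6. Conclusions and future work

In the range (1.2), the systems (4.1) settle how far variable $s$-step CG can be improved through its polynomials and block lengths. Letting the length grow like $\log(\varepsilon^*/(\varepsilon\|r_m\|))$, in the spirit of [2], is optimal up to a constant factor, and the monomial basis suffices. Section 5 shows that, apart from convergence delay and higher-order errors, no sparse system is asymptotically harder. Newton and Chebyshev bases can still help greatly on particular problems.

The constants are far from sharp, and (1.2) gives no numerical prediction for double precision. We have also not proved Proposition 5.1 for the computed iteration on a general matrix, since that requires control of the convergence delay.

Some implementations merge the two halves in the first block, where $p_0=r_0$. Lemma 4.3 is unaffected, and Lemma 4.4 applies from the second block on. The bound (4.10) then persists if the first block has at most $\sqrt\kappa\log\Gamma$ steps, because that block increases $t_m$ by only a constant factor. Some cap is natural, since a merged first basis could otherwise encode the whole CG run.

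Finally, the lower bound concerns the recurrences (2.1) and not all solvers. Chebyshev iteration with known spectral bounds, for example, uses no inner products. It remains open whether similar bounds hold with residual replacement [4] or for the formulation of Chronopoulos and Gear [8].
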